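# How Much Can Power Control Accelerate Over-the-Air Federated Edge Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Power control has been proposed as a means of speeding up *over-the-air federated edge learning* (Air-FEEL), but the largest possible speed-up has been unknown. We determine it for smooth convex losses and a fixed learning rate, under fading, receiver noise, sampling noise, and average and peak limits on radiated power. Up to a factor $N^{o(1)}$, the smallest worst-case optimality gap after $N$ rounds is $1/(NS^\star)$ for an explicit speed-up $S^\star$. When sampling noise is small,

$$S^\star=\min\{N^{0.272},\ \tilde\Omega,\ \tilde\Omega^{0.176},\ \bar\Omega^{0.107}\},$$

where $\tilde\Omega$ and $\bar\Omega$ are the average and peak aggregate signal-to-noise ratios. The exponents, rounded here, are explicit functions of $\log_2(1+\sqrt2)$. The lower bound covers every predetermined power policy. It is attained by nested bursts of power under a rising envelope, without channel inversion. Uniform power, channel inversion and decreasing power profiles cannot improve on the order $1/N$ at any signal-to-noise ratio.

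## I. Introduction

*Federated edge learning* (FEEL) trains a shared model on data that remain at the devices. Its main cost is the repeated upload of gradients. *Over-the-air computation* [3] removes the dependence of this cost on the number of devices by letting the channel add their signals. In the resulting Air-FEEL systems [4], [5], fading and receiver noise enter the model update directly, so the transmit powers govern the course of training.

Early designs chose the powers to invert the channel [4], [5] or to minimize the aggregation error [6]. Cao, Zhu, Xu and Cui [1] proposed to choose the powers of all devices in all rounds so as to accelerate learning itself. They minimized an upper bound on the optimality gap and found a decreasing staircase of powers on static channels. A later paper [2] refined the bound and placed the budgets on radiated energy. Both bounds are assembled one round at a time. They do not show how much acceleration power control can give, or which power profile gives it. The lower bounds of [7] concern nonsmooth losses on a single link and do not address this question.

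Under a fixed learning rate, a power profile is a stepsize schedule. In noiseless gradient descent, occasional long steps improve the rate from $1/N$ to the *silver rate* $N^{-\theta}$, where $\theta=\log_2(1+\sqrt2)$ [8]–[10]. Following [11], this rate was shown to be optimal among predetermined schedules [12], [13]. The stability of long steps on quadratics is studied in [14]. Stochastic gradients are treated in [15]–[18]. In particular, [17] gives a lower bound and a near-optimal schedule for smooth convex losses. In these stochastic models, the noise level is given and the noise is multiplied by the step.

Air-FEEL differs in two ways. First, the receiver adds the same noise in every round, however small the step. Second, this noise feeds back into the power budget: it displaces the model, the displacement creates a gradient, and the next long step must radiate that gradient at high gain.

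We solve the resulting power control problem up to a factor $N^{o(1)}$. Theorem 1 bounds the gap of every feasible policy from below, and Theorem 2 gives a policy that matches the bound. Four of the five noise conditions in the answer involve the signal-to-noise ratio (SNR) and are, to our knowledge, new. The fifth concerns sampling noise alone. It belongs to the line of work [15]–[18], and we claim no novelty for it. Apart from standard facts, the only result used without proof is a noiseless lemma of Ye and Liu [12].

## II. System Model

### A. Learning Model

An edge server and $K$ devices minimize a loss $F:\mathbb R^q\to\mathbb R$ with minimum value $F^\star$. In round $n=1,\dots,N$, the server broadcasts the model $w^{(n)}$ without error, and device $k$ computes a local gradient $g_k^{(n)}$.

### B. Assumptions on the Learning Model

**Assumption 1 (Smoothness and convexity).** $F$ is convex, $\nabla F$ is $L$-Lipschitz, and $\|w^{(1)}-w^\star\|\le R$ for some minimizer $w^\star$.

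**Assumption 2 (Sampling noise).** Given the past, the local gradients are independent, have mean $\nabla F(w^{(n)})$, and satisfy $\mathbb E\|g_k^{(n)}-\nabla F(w^{(n)})\|^2\le\sigma^2$.

An *instance* consists of a dimension, a loss, an initial model and a gradient law satisfying these assumptions. We use convexity where [1] uses the Polyak–Łojasiewicz inequality. The regression losses that motivate [1] are convex.

### C. Communication Model

As in [1], the devices compensate for the channel phases, and the server updates with a fixed learning rate $\eta\ge0$:

$$w^{(n+1)}=w^{(n)}-\frac{\eta}{K}\Big(\sum_{k=1}^K h_k^{(n)}\sqrt{p_k^{(n)}}\,g_k^{(n)}+z^{(n)}\Big).\tag{1}$$

The noise vectors $z^{(n)}\sim\mathcal N(0,(N_0/q)I)$ are independent, so $N_0>0$ is the noise energy per round. The channel magnitudes $h_k^{(n)}\ge0$ form a given sequence.

**Assumption 3 (Fading).** In every round, $\bar h^{(n)}\triangleq\frac1K\sum_k h_k^{(n)}\ge h_->0$ and $\frac1K\sum_k (h_k^{(n)})^2\le h_+^2$.

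Individual devices may be in arbitrarily deep fades. For independent unit-variance Rayleigh fading, the assumption holds with $h_-=1/2$ and $h_+^2=2$, except with probability $2Ne^{-c_0K}$ for an absolute $c_0>0$.

A *policy* is a deterministic choice of $\eta$ and $\{p_k^{(n)}\}$. It may depend on the whole channel sequence and on all parameters above except $q$, but not on the instance. It is *feasible* if, on every instance and for every device,

$$\mathbb E\big[p_k^{(n)}\|g_k^{(n)}\|^2\big]\le\bar P\ \ \forall n,\qquad \frac1N\sum_{n=1}^N\mathbb E\big[p_k^{(n)}\|g_k^{(n)}\|^2\big]\le\tilde P,\tag{2}$$

where $0<\tilde P\le\bar P$. These are the radiated-energy constraints of [2]. Remark 2 treats the budgets of [1], which apply to $p_k^{(n)}$ itself.

The *optimality gap* of a policy is

$$\Phi=\sup_{\text{instances}}\ \mathbb E F(w^{(N+1)})-F^\star .$$

As is usual in first-order complexity, the supremum includes all dimensions. We write

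$$\gamma_n=\frac\eta K\sum_k h_k^{(n)}\sqrt{p_k^{(n)}},\qquad \Gamma=\sum_n\gamma_n,\qquad \nu^2=\frac{\eta^2N_0}{K^2}$$

for the effective steps, their sum, and the energy of the receiver noise in one update. The *aggregate SNRs* are

$$\tilde\Omega=\frac{K^2h_+^2\tilde P}{N_0},\qquad\bar\Omega=\frac{K^2h_+^2\bar P}{N_0}.$$

From now on we rescale so that $L=R=1$. Thus $\sigma$ stands for $\sigma/(LR)$, gaps are measured in units of $LR^2$, and the SNRs are unchanged. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $h_+/h_-$ and on an exponent tolerance $\varepsilon>0$.

## III. Convergence Analysis under Arbitrary Power Control

Let

$$\theta=\log_2(1+\sqrt2)\approx1.2716,\qquad d=\frac{\theta}{\theta-1}\approx4.6825 .$$

Define the *speed-up* $S^\star$ as the largest $S\in(0,N^{\theta-1}]$ such that

$$\max\{S,S^{d+1}\}\le\tilde\Omega,\qquad S^{2d}\le\bar\Omega,\tag{3}$$

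$$N\sigma^2\max\{S^2,S^{2d+2}\}\le\tilde\Omega,\qquad N\sigma^2S^{3d+1}\le\bar\Omega,\tag{4}$$

$$N\sigma^2\max\{S^2,S^{d+1}\}\le K.\tag{5}$$

**Theorem 1 (Lower bound).** *For every $\varepsilon>0$, every feasible policy satisfies*

$$\Phi\gtrsim N^{-\varepsilon}\min\Big\{1,\frac1{NS^\star}\Big\}.$$

The proof has two parts. We first show that a speed-up $S>1$ requires bursts, that is, steps of size about $S^d$. We then show what such bursts cost.

### A. Acceleration Requires Bursts

**Lemma 1 (Ye and Liu [12, Lemma 2.4]).** *For every $\lambda>1$ there is $\ell\ge2$ with the following property. Take nonnegative steps $\gamma_1,\dots,\gamma_N$ and* checkpoints *$n_1<\dots<n_k$, $k\ge0$, with $\gamma_{n_i}>2$. Let $\Gamma_i$ be the sum of the steps strictly between $n_{i-1}$ and $n_i$, where $n_0=0$ and $n_{k+1}=N+1$. Then the worst-case gap of noiseless gradient descent under Assumption 1 is at least*

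$$\frac1{8(1+\Gamma_{k+1})}\prod_{i=1}^k\Big(\frac{\gamma_{n_i}-2}{\lambda(\ell+\Gamma_i)}\Big)^2.\tag{6}$$

The bound (6) also holds for $\Phi$. To see this, use exact gradients, add unused coordinates to a hard loss, and let $q\to\infty$. The receiver noise in the used coordinates tends to zero, so continuity and Fatou's lemma apply. In particular,

$$\Phi\ge\frac1{8(1+\Gamma)}.\tag{7}$$

In this section we fix $\lambda\in(1,2]$ and put $\alpha=1/\log_2(1+\sqrt{1+\lambda})$. As $\lambda\downarrow1$, we have $\alpha\uparrow1/\theta$. The parameter $\lambda$ will be chosen in terms of $\varepsilon$.

The next lemma selects checkpoints inside a window. Its extremal argument follows the strategy described in [12, Sec. 2.3], where it is credited to earlier work. For $b\in[0,\infty)^n$ and $\mathcal T\subseteq\{1,\dots,n\}$, deleting $\mathcal T$ leaves $|\mathcal T|+1$ runs $I$, some possibly empty. Put

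$$A(I)=\ell(|I|+1)+\sum_{t\in I}b_t,\qquad C(\mathcal T)=\prod_I A(I)\prod_{t\in\mathcal T}\frac\lambda{b_t},\qquad U(b)=\min_{\mathcal T}C(\mathcal T),$$

with $1/0=\infty$.

**Lemma 2.** $U(b)\le\ell\,(n+1)^{1/\alpha}$.

*Proof:* We use induction on $n$; the case $n=0$ is immediate. Among the vectors whose value of $U$ is at least the given one, choose one of least sum. Among those, choose one that maximizes $\sum b_t^2$. This is possible because $U$ is continuous. Call $\mathcal T$ optimal if $C(\mathcal T)=U$.

Adding an index $t$ to $\mathcal T$ splits a run into two runs with values $A_1,A_2$. It multiplies the cost by

$$\frac{\lambda A_1A_2}{b_t(A_1+b_t+A_2)},$$

which is strictly increasing in $A_1$ and $A_2$. Hence $\log C$ is submodular on subsets of the support of $b$, strictly so for two disjoint nonempty sets. It follows that intersections of optimal sets are optimal, and that two nonempty optimal sets intersect.

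If $\emptyset$ were not optimal, some $t$ would lie in every optimal set. Decreasing $b_t$ slightly would then raise $U$ and lower the sum. So $U=C(\emptyset)\triangleq H$.

We claim that some $t$ splits the sequence into two runs, with values $A_1,A_2$, such that $b_tH\le\lambda A_1A_2$ and each run has $U=A_i$.

If at most one entry of $b$ is positive, take $t$ to be that entry, or any index if there is none. The claim follows from $C(\{t\})\ge H$.

Otherwise, let $\mathcal T_0$ be the intersection of all nonempty optimal sets, or the support of $b$ if there are none. If $|\mathcal T_0|\ge2$, move a little mass from the smaller to the larger of two entries in $\mathcal T_0$. This preserves $C(\emptyset)$ and raises the cost of every nonempty optimal set. It also increases $\sum b_t^2$, a contradiction. So some $\{t\}$ is optimal, which gives $b_tH=\lambda A_1A_2$. Neither run has $U<A_i$, since that would give a cheaper set. This proves the claim.

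Put $x=A_1/H$ and $y=A_2/H$. Since $H=A_1+b_t+A_2$, we have $x+y+\lambda xy\ge1$. It suffices to prove $x^\alpha+y^\alpha\ge1$, because induction then gives

$$H^\alpha\le A_1^\alpha+A_2^\alpha\le\ell^\alpha(n+1).$$

By monotonicity and symmetry, assume $x+y+\lambda xy=1$ and $0\le x\le x_0=1/(1+\sqrt{1+\lambda})$. Along this curve, $x^\alpha+y^\alpha$ equals $1$ at both ends. Its derivative has the sign of

$$D=\log\frac{x^{\alpha-1}(1+\lambda x)}{y^{\alpha-1}(1+\lambda y)},\qquad\text{where}\qquad (1+\lambda x)D'=2\alpha\lambda-(1-\alpha)\Big(\frac1x+\frac1y\Big).$$

The sum $x+y$ decreases along the curve, and so does $1/x+1/y=\lambda(x+y)/(1-x-y)$. Thus $D'$ changes sign at most once, from negative to positive. Since $D(x_0)=0$, the function $x^\alpha+y^\alpha$ first increases and then decreases. It is therefore at least $1$. ∎

**Lemma 3.** *There is $c_1=c_1(\lambda)>0$ such that $\Phi\ge c_1N^{-1/\alpha}$. Moreover, for every $s\ge1$, either $\Phi\ge c_1/(Ns^{1-\alpha})$, or the steps of size at least $s$ contribute at least $\Gamma/2$ to $\Gamma$.*

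*Proof:* For a power of two $x\ge4$, let $m(x)$ count the steps of size at least $x$. Call $x$ *crowded* if $m(x)\ge BNx^{-\alpha}$, where $B=(2\lambda\ell)^\alpha$. Let $x_*$ be the least crowded value, or $\infty$ if there is none. Summing over dyadic ranges gives, for every power of two $y\ge4$ with $y\le x_*$,

$$\sum_{\gamma_n<y}\gamma_n\lesssim Ny^{1-\alpha}.\tag{8}$$

Suppose $x_*<\infty$. Make all $m=m(x_*)$ steps of size at least $x_*$ checkpoints. They close $m$ windows, whose lengths $N_i$, including the closing step, sum to at most $N$. In each window, add the checkpoints supplied by Lemma 2 for $b_t=(\gamma_t-2)_+$.

Since $\ell\ge2$, we have $A(I)\ge\ell+\sum_{t\in I}\gamma_t$. So the ratios in (6) that belong to window $i$ have product at least $(x_*-2)/(\lambda\ell N_i^{1/\alpha})$. By the inequality of arithmetic and geometric means, the product over all windows is at least

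$$\Big(\frac{x_*}{2\lambda\ell\,(N/m)^{1/\alpha}}\Big)^m\ge1.$$

The steps after the last checkpoint are smaller than $x_*$. Hence (6) and (8) give $\Phi\gtrsim1/(Nx_*^{1-\alpha})$.

Given $s$, let $y$ be the least power of two with $y\ge\max\{s,4\}$. If $x_*\le y$, the first alternative holds. Otherwise (8) applies. If the steps below $s$ then sum to more than $\Gamma/2$, (7) gives the first alternative again.

Finally, take $s=(BN)^{1/\alpha}$. If $x_*>y$, then $m(y)=0$, so (8) bounds all of $\Gamma$. In either case $\Phi\gtrsim1/(Ns^{1-\alpha})\gtrsim N^{-1/\alpha}$. ∎

### B. Bursts Amplify Receiver Noise

A burst of size $s$ turns a perturbation of size $\nu$ into a displacement of size $s\nu$. A policy might try to repair this in its last rounds. The following loss prevents that by storing the displacements in a slowly decaying coordinate.

**Lemma 4.** *Suppose $0<\nu\le1$, $s\ge55$, $\Gamma>0$, and the steps of size at least $s$ sum to at least $\Gamma/2$. Then $\Phi\gtrsim s\nu^2$.*

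*Proof:* We construct a $5$-smooth loss. Dividing it by $5$ amounts to dividing all steps by $5$, so we work with $s\ge11$. Put

$$\psi_a(t)=\max_{0\le v\le a}\big(vt-v^2/2\big),\qquad \varrho(x)=\sqrt{\nu^2+\|x\|^2}-\nu,$$

and let $\kappa^2=s/(16\Gamma)\le1$ and $\mu=\kappa\nu/44$. On $(x,y)\in\mathbb R^{q-1}\times\mathbb R$, define

$$F(x,y)=\nu\varrho(x)+\psi_\nu\big(\varrho(x)-\kappa y\big)+\psi_\mu(y).$$

The three terms are nonnegative and convex, with smoothness constants at most $1$, $3$ and $1$. They vanish at the origin. Start from $\|x\|=\nu$, $y=0$, and use exact gradients.

As $q\to\infty$, the noise has norm tending to $\nu$, and its component along any given direction tends to zero. By induction, $(\|x\|,y)$ converges in probability in each round to the solution of

$$r_{n+1}^2=(r_n-\gamma_nu_n)^2+\nu^2,\qquad y_{n+1}=y_n+\gamma_n\big(\kappa v_n-\psi_\mu'(y_n)\big).$$

Here $v_n\in[0,\nu]$ is the derivative of $\psi_\nu$ at the current argument, and $u_n=(\nu+v_n)r_n/\sqrt{\nu^2+r_n^2}$. Since $r_n\ge\nu$, we have $\nu/\sqrt2\le u_n\le2\nu$. By Fatou's lemma, it suffices to bound the final loss of this recursion.

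Call $n$ *high* if $r_n\ge s\nu/4$, and *low* otherwise. We always have $\kappa y_n\le\kappa^2\nu\Gamma=s\nu/16$. So at a high index $\varrho-\kappa y\ge3s\nu/16-\nu\ge\nu$, and $v_n=\nu$.

If $N+1$ is high, the first term of $F$ is at least $s\nu^2/8$. Assume it is low. A step $\gamma_n\ge s$ at a low index gives $r_{n+1}\ge0.45\gamma_n\nu$. Each later step $\gamma$ lowers $r$ by at most $2\nu\gamma$. Hence the following run of high indices has steps summing to at least $\gamma_n/10$.

These runs are disjoint. Counting also the long steps taken at high indices, the steps at high indices sum to at least $\Gamma/22$. Therefore

$$y_{N+1}\ge\kappa\nu\Gamma/22-\mu\Gamma=\mu\Gamma,\qquad \psi_\mu(y_{N+1})\ge\mu^2\Gamma/2\gtrsim s\nu^2.\qquad∎$$

### C. Proof of Theorem 1

We may assume $\Phi\le1/16$. Then $\eta>0$ and $\nu>0$. Put $S=1/(N\Phi)$. By (7), $\Gamma\ge NS/16\ge1$.

Cauchy–Schwarz gives $\gamma_n^2\le\eta^2h_+^2\frac1K\sum_kp_k^{(n)}$. On an instance where all devices have the same second moment $e_n=\mathbb E\|g_k^{(n)}\|^2$, feasibility therefore implies

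$$\gamma_n^2e_n\le\bar\Omega\nu^2,\qquad\sum_n\gamma_n^2e_n\le N\tilde\Omega\nu^2.\tag{9}$$

*A steep quadratic.* Take $F(w)=\|w\|^2/2$, $\|w^{(1)}\|=1$ and exact gradients. Then $e_n=\mathbb E\|w^{(n)}\|^2$ satisfies $e_{n+1}=(1-\gamma_n)^2e_n+\nu^2$ and $e_{N+1}\le2\Phi\le1$. So $\nu\le1$, and $e_n\ge\nu^2$ for every $n$. By (9),

$$\max_n\gamma_n^2\le\bar\Omega,\qquad\sum_n\gamma_n^2\le N\tilde\Omega.\tag{10}$$

For $\gamma\ge0$ and $0<\kappa\le1$, we have

$$\gamma\le9\gamma^2/\kappa+\log\big((1-\gamma)^2+\kappa\big).$$

If $\gamma\le\kappa/8$, the logarithm is at least $\log(1+6\gamma)\ge\gamma$. Otherwise $\gamma\le8\gamma^2/\kappa$, and the logarithm is at least $-\gamma^2/\kappa$, because $((1-\gamma)^2+\kappa)(1+\gamma^2/\kappa)\ge1$.

Apply this with $\kappa=\nu^2/e_n$ and sum over $n$. The logarithms sum to $\log e_{N+1}\le0$. Hence $\Gamma\le9N\tilde\Omega$, so $S\lesssim\tilde\Omega$.

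*A flat quadratic.* Take $F(w)=\|w\|^2/(4\Gamma)$ with independent sampling noise of variance exactly $\sigma^2$. Round $n$ injects noise of energy at least $\sigma^2\gamma_n^2/K+\nu^2$. Any product of distinct factors $1-\gamma_n/(2\Gamma)$ is at least $1/2$. Also $e_n\ge\sigma^2$ in (9). Thus

$$\Phi\ge\frac{\sigma^2\sum\gamma_n^2/K+N\nu^2}{16\,\Gamma},\qquad \nu^2\ge\sigma^2\max\Big\{\frac{\sum\gamma_n^2}{N\tilde\Omega},\frac{\max\gamma_n^2}{\bar\Omega}\Big\}.\tag{11}$$

Since $\sum\gamma_n^2\ge\Gamma^2/N$, we get $N\sigma^2S^2\lesssim\min\{K,\tilde\Omega\}$. If $S$ is below a constant, this and $S\lesssim\tilde\Omega$ already give $S\lesssim S^\star$.

*Large speed-up.* Otherwise, define $s\ge55$ by $s^{1-\alpha}=c_1S/2$. The first alternative of Lemma 3 fails, so the second holds. Hence

$$\max_n\gamma_n\ge s,\qquad \sum_n\gamma_n^2\ge s\Gamma/2\gtrsim NSs.$$

Combining (10), (11) and Lemma 4 gives

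$$sS\lesssim\tilde\Omega,\quad s^2\le\bar\Omega,\quad N\sigma^2s^2S^2\lesssim\tilde\Omega,\quad N\sigma^2s^3S\lesssim\bar\Omega,\quad N\sigma^2sS\lesssim K.$$

Lemma 3 also gives $S\lesssim N^{1/\alpha-1}$. As $\lambda\downarrow1$, we have $1/\alpha\to\theta$ and $1/(1-\alpha)\to d$. For $\lambda$ close enough to $1$, a sufficiently small constant times $N^{-\varepsilon}S$ is therefore at most $N^{\theta-1}$ and satisfies (3)–(5). So $S\lesssim N^\varepsilon S^\star$. ∎

**Remark 1.** The conditions in (3) do not involve the sampling noise or the number of rounds. They come from the energy that the devices spend on gradients created by the receiver's own noise. Lowering $\eta$ does not relax them, because $\nu$ cancels from both sides of (9).

## IV. Power Control Optimization

We now consider the problem

$$\textbf{P1}:\qquad \Phi^\star=\inf_{\eta,\{p_k^{(n)}\}}\Phi\qquad\text{s.t. (2) on every instance.}$$

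**Theorem 2 (Optimal gap).** *For every $\varepsilon>0$,*

$$N^{-\varepsilon}\min\Big\{1,\frac1{NS^\star}\Big\}\ \lesssim\ \Phi^\star\ \lesssim\ N^{\varepsilon}\min\Big\{1,\frac1{NS^\star}\Big\}.$$

*The upper bound is attained by a policy in which all devices use the same coefficient $p^{(n)}$, and the only channel information needed to set it is the current mean gain $\bar h^{(n)}$.*

The lower bound is Theorem 1. For the upper bound, we build the policy from blocks of steps whose progress, noise and radiated energy can be controlled together.

### A. Blocks of Steps

Fix $\beta\in(0,1)$ and $T\ge2$. A single step of size $H\in(0,1/2]$ is a *block* with *total* $H$ and *weight* $W=1$.

Let $\mathcal B_1,\mathcal B_2$ be blocks with totals $a,b$ and weights $W_1,W_2$. Suppose that

$$a\le b\le Ta,\qquad c\ge0,\qquad c(a+b+c)\le(1-\beta)ab.$$

Then the sequence $(\mathcal B_1,c,\mathcal B_2)$ is a block, with

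$$H=a+b+c,\qquad W=1+(a/H)^2W_1+W_2.$$

When $c=0$, no step is inserted. With $\beta=0$ and equality, this join is the noiseless composition rule of [8]–[10]. The weight tracks the effect of noise.

Run a block as $x_{t+1}=x_t-\gamma_t\nabla F(x_t)+\xi_t$, where $\mathbb E\|\xi_t\|^2\le\varsigma^2\gamma_t^2$. Let $x$ and $x'$ be its first and last points. Put

$$\Xi=\sum_t\xi_t,\qquad\mathcal E=\sum_t\gamma_t^2\|\nabla F(x_t)\|^2.$$

**Lemma 5.** *Let $\delta>0$. Suppose the block and all its sub-blocks have weight at most $\beta/(2\delta)$. There is a random variable $\Lambda\ge0$ with $\mathbb E\Lambda\le C_1\varsigma^2H^2W/\delta$, where $C_1$ depends only on $T$, such that for all $u$ simultaneously,*

$$\begin{aligned}&\|x'-u\|^2+2H\big(F(x')-F(u)\big)+(1-\delta W)H^2\|\nabla F(x')\|^2+\tfrac\delta4\mathcal E\\&\qquad\le\|x-u\|^2+2\langle\Xi,x'-u\rangle+\Lambda .\end{aligned}\tag{12}$$

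*Proof:* For one step $z=y-cg+\xi$ with $g=\nabla F(y)$, convexity gives

$$\|z-u\|^2+2c\big(F(y)-F(u)\big)-c^2\|g\|^2\le\|y-u\|^2+2\langle\xi,z-u\rangle.\tag{13}$$

Write $g'=\nabla F(x')$.

*A single step.* Let $g=\nabla F(x)$. The standard inequality $F(x)\ge F(x')+\langle g',x-x'\rangle+\frac12\|g-g'\|^2$ yields

$$2H\big(F(x)-F(x')\big)-H^2\|g\|^2\ge H^2\|g'\|^2+(H-H^2)\|g-g'\|^2-2H\langle g',\xi\rangle.$$

Now use $H-H^2\ge H^2$, $\|g\|^2\le2\|g'\|^2+2\|g-g'\|^2$, and

$$2H\langle g',\xi\rangle\le\tfrac\delta2H^2\|g'\|^2+2\|\xi\|^2/\delta.$$

Together with (13), these give (12) with $\Lambda=2\|\xi\|^2/\delta$.

*A join.* Let $\mathcal B_1$ move $x$ to $y$, let $z=y-cg+\xi$ with $g=\nabla F(y)$, and let $\mathcal B_2$ move $z$ to $x'$. Note that $c\le a$ and $c<b$. Put

$$D=y-x',\quad\Delta=F(y)-F(x'),\quad\omega=\|\Xi_1\|+\|\xi\|+\|\Xi_2\|,\quad\tilde\Lambda=\Lambda_2+\delta W_2b^2\|g'\|^2.$$

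Let $\mathcal O$ denote any term that does not depend on $u$ and is at most an absolute constant times $\omega(\|D\|+b\|g\|+\omega)$ in size. Adding (13) and the inequalities (12) for the two sub-blocks gives

$$\begin{aligned}&\|x'-u\|^2+2H\big(F(x')-F(u)\big)+Q+\tfrac\delta4(\mathcal E_1+\mathcal E_2)\\&\qquad\le\|x-u\|^2+2\langle\Xi,x'-u\rangle+\Lambda_1+\tilde\Lambda+\mathcal O,\end{aligned}\tag{14}$$

where

$$Q=2(a+c)\Delta+\big((1-\delta W_1)a^2-c^2\big)\|g\|^2+b^2\|g'\|^2.$$

Apply (12) for $\mathcal B_2$ at $u=y$ and at $u=x'$:

$$b^2\|g'\|^2\le c^2\|g\|^2+2b\Delta-\|D\|^2+\tilde\Lambda+\mathcal O,$$

$$b^2\|g'\|^2\le c^2\|g\|^2-2c\langle g,D\rangle+\|D\|^2+\tilde\Lambda+\mathcal O.$$

By convexity, $\Delta\le\langle g,D\rangle$. Averaging the two inequalities gives

$$b^2\|g'\|^2\le c^2\|g\|^2+(b-c)\Delta+\tilde\Lambda+\mathcal O.\tag{15}$$

Combining them instead with weights $b/(b+c)$ and $c/(b+c)$, and using $2(b+c)\langle g,D\rangle-\|D\|^2\le(b+c)^2\|g\|^2$, gives

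$$b^2\|g'\|^2\le b^2\|g\|^2+\tilde\Lambda+\mathcal O.\tag{16}$$

Put $\kappa=\delta(W_1+1)\le\beta$, and define

$$m_1=\frac{2(a+c)}{b-c},\qquad m_2=\frac{(1-\kappa)a^2-c^2-m_1c^2}{b^2}.$$

Then $m_2\ge0$, because

$$a^2-c^2-m_1c^2=\frac{(a+c)(ab-cH)}{b-c}\ge\beta a^2.$$

Direct expansion gives $1+m_1+m_2=(H^2-\kappa a^2)/b^2\le(H/b)^2\le9$. Multiplying (15) by $m_1$ and (16) by $m_2$, and adding, we obtain

$$Q\ge(H^2-\kappa a^2)\|g'\|^2+\delta a^2\|g\|^2-(m_1+m_2)\tilde\Lambda+\mathcal O.$$

Insert this in (14). The total coefficient of $\tilde\Lambda$ is at most $(H/b)^2$. After its gradient part is moved to the left, the coefficient of $\|g'\|^2$ is at least

$$H^2-\kappa a^2-\delta W_2H^2\ge(1-\delta W)H^2.$$

One quarter of $\delta a^2\|g\|^2$ pays for the term $\frac\delta4c^2\|g\|^2$ that is missing from $\frac\delta4\mathcal E$. The rest will absorb part of $\mathcal O$.

Inequality (12) for $\mathcal B_2$ at $u=y$, with its nonnegative gradient terms dropped, gives

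$$\|D\|^2\le2(b\|g\|+\omega)\|D\|+(c\|g\|+\omega)^2+\Lambda_2.$$

Hence $\|D\|\le3b\|g\|+3\omega+\sqrt{\Lambda_2}$. Since $b\le Ta$, there is an absolute constant $C$ with

$$|\mathcal O|\le\tfrac34\delta a^2\|g\|^2+C\big(T^2\omega^2/\delta+\omega\sqrt{\Lambda_2}\big).$$

Thus (12) holds with

$$\Lambda=\Lambda_1+(H/b)^2\Lambda_2+C\big(T^2\omega^2/\delta+\omega\sqrt{\Lambda_2}\big).$$

Minkowski's inequality gives $\mathbb E\omega^2\le\varsigma^2H^2$. Using $W_2\le1/\delta$, we get

$$\mathbb E\Lambda\le\frac{\varsigma^2H^2}{\delta}\Big[C_1(W-1)+C\big(T^2+\sqrt{C_1}\big)\Big].$$

This closes the induction when $C_1$ is large enough. ∎

### B. Short Blocks of Small Weight

The balanced silver recursion has weight polynomial in $H$, which would spoil the exponents. We slow it down only on the branches that contribute most to the weight. These branches are rare enough that the number of steps keeps its exponent.

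**Lemma 6.** *For every sufficiently small $\varepsilon>0$, there are $\beta$ and $T$ with the following property. For each $H\ge1/2$ there is a block $\mathcal F(H)$ of total $H$ with $\lesssim H^{1/\theta+\varepsilon}$ steps, each of size $\gtrsim1$. This block and all its sub-blocks have weight $\lesssim H^\varepsilon$.*

*Proof:* In this section put $\alpha=1/\theta+\varepsilon$ and $\rho=1+\sqrt{2-\beta}$. Two blocks of equal total $a$ can be joined with $c=(\rho-2)a$, which gives total $\rho a$. Define

$$\chi=\rho^{-\alpha}\,2^{1-\alpha}\big(1+\rho^{-2(1-\alpha)}\big).$$

At $\varepsilon=\beta=0$,

$$\chi=2^{-1/\theta}\big(1+4/(1+\sqrt2)^2\big)<0.98.$$

So for small $\varepsilon$, we can choose $\beta>0$ with $\chi<1$ and $2\rho^{-\alpha}<1$. Choose an integer $m$ such that

$$2(2\rho^{-\alpha})^m+(2/\varepsilon)\chi^m\le\alpha/2.\tag{17}$$

For a leaf $i$ of the complete binary tree of depth $m$, reached by $j$ left turns, put

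$$\pi_i=\rho^{-2j},\qquad T_i=\max\{2,\ 2^{m+1}\pi_i/\varepsilon\},\qquad T=\max_iT_i.$$

We define blocks $\mathcal F(H)$ and $\mathcal D_i(H)$ together. For $H\le1/2$, both are the single step $H$. For $H>1/2$, let

$$\mathcal D_i(H)=\big(\mathcal F(H/T_i),\ 0,\ \mathcal D_i((1-1/T_i)H)\big),$$

and let $\mathcal F(H)$ be the depth-$m$ tree of balanced joins with $\mathcal D_i(H/\rho^m)$ at leaf $i$. Totals shrink by a fixed factor, so the recursion ends. All totals and steps that occur are bounded below by a positive constant.

We show by induction that $\mathcal F(H)$ has at most $AH^\alpha$ steps and weight at most $BH^\varepsilon$. For large $A,B$, this holds for the single steps that occur. Let $H>1/2$.

The block at leaf $i$ consists of $\lesssim1+\log(2H)$ blocks of type $\mathcal F$, with totals $H\rho^{-m}(1-1/T_i)^t/T_i$ for $t=0,1,\dots$, and one last step. Sum the geometric series using $1-(1-1/T_i)^\tau\ge\tau/T_i$ for $0<\tau\le1$. The block has at most

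$$1+\frac A\alpha\,(H/\rho^m)^\alpha\,T_i^{1-\alpha}\ \text{ steps,}\qquad\text{and weight}\qquad W_i\le CH^\varepsilon+\frac{BH^\varepsilon}{\varepsilon T_i}.$$

Here and below, $C$ does not depend on $A$ or $B$.

The weight of $\mathcal F(H)$ is at most $2^m+\sum_i\pi_iW_i$. Since $\sum_i\pi_i/(\varepsilon T_i)\le1/2$, this is at most $(C+B/2)H^\varepsilon$.

For the number of steps, the binomial theorem gives

$$\sum_iT_i^{1-\alpha}\le2^{m+1}+(2/\varepsilon)\,2^{m(1-\alpha)}\big(1+\rho^{-2(1-\alpha)}\big)^m.$$

By (17), the number of steps is at most $2^{m+1}+AH^\alpha/2$. Large $A$ and $B$ close the induction. The same estimates bound the weight of every sub-block by a constant times $H^\varepsilon$. ∎

### C. The Power Control Policy

In the following algorithm, $C_2$ is a large constant and $c_2$ is a small constant, chosen in that order.

---

**Algorithm 1 for Problem (P1)**

1. Set $S=c_2N^{-8\varepsilon}S^\star$. If $S<1$, set $s=S$ and $M=N$. Otherwise set $s=S^d$ and $M=\lfloor N/(C_2s^\alpha)\rfloor$. Write $s_-=\min\{s,1\}$ and $s_+=\max\{s,1\}$.
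2. Choose $\eta$ so that $\nu^2=1/(Ms_+^2)$.
3. For $j=1,\dots,M$, let block $j$ be the single step $H_j=s_-j/(2M)$.
4. If $S\ge1$, append the blocks $\mathcal F(H_j)$ with $H_j=(1+1/M)H_{j-1}$, for as long as $H_j\le s$.
5. Place all unused rounds first, with zero power. In a round with prescribed step $\gamma_n$, every device uses $p^{(n)}=\big(\gamma_n/(\eta\bar h^{(n)})\big)^2$.

---

*Proof of Theorem 2:* The silent policy with $\eta=0$ has gap at most $1/2$. It remains to show that Algorithm 1 is feasible and has gap $\lesssim N^{15\varepsilon}/(NS^\star)$. Renaming $\varepsilon$ then proves the theorem.

*Counting.* Let $J$ be the number of blocks. If $S\ge1$, then $s\le N^\theta$ and $s^\alpha=S^{d-1}s^\varepsilon$. Since $(\theta-1)(d-1)=1$, a small $c_2$ ensures $M\ge1$. By Lemma 6 and a geometric sum, the blocks use $\lesssim Ms^\alpha$ rounds, so they fit when $C_2$ is large. In both cases,

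$$s/2\le H_J\le s,\qquad J\lesssim M\log(2N),\qquad N^{1-2\varepsilon}S\lesssim Ms\le NS.\tag{18}$$

Unused rounds occur only if $S\ge1$. They add noise of energy at most $N\nu^2\lesssim s^{\alpha-2}\le1$. Thus the point $x_0$ at which the first block starts satisfies $\mathbb E\|x_0-w^\star\|^2\lesssim1$.

*Noise in a block.* By Assumption 3, the noise in round $n$ is conditionally centered and has energy $\lesssim\sigma^2\gamma_n^2/K+\nu^2$. Conditions (5) and (18) give $\sigma^2s^2/K\le1/M$.

Each of the first $M$ blocks therefore has noise energy $\lesssim1/M$. In the later blocks all steps are $\gtrsim1$, so Lemma 5 applies with $\varsigma^2\lesssim1/(Ms^2)$. Choose $\delta$ as large as that lemma allows, so that $1/\delta\lesssim N^{2\varepsilon}$. For every block, (12) then holds with $1-\delta W\ge1/2$ and

$$\mathbb E\|\Xi_j\|^2\le v,\qquad\mathbb E\Lambda_j\le v,\qquad v\lesssim N^{4\varepsilon}/M.$$

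*The gap after each block.* Let $x_j$ be the end of block $j$. Put $g_j=\nabla F(x_j)$, $\Delta_j=\mathbb EF(x_j)-F^\star$ and $H_0=H_1$. Taking $u=x_{j-1}$ in (12) gives

$$\|x_j-x_{j-1}\|\le2H_j\|g_{j-1}\|+2\|\Xi_j\|+\sqrt{\Lambda_j}.$$

If $u$ is determined before block $j$, then $\mathbb E\langle\Xi_j,x_j-u\rangle=\mathbb E\langle\Xi_j,x_j-x_{j-1}\rangle$. Since $H_j\le2H_{j-1}$, Young's inequality yields

$$\begin{aligned}&\mathbb E\Big[\|x_j-u\|^2+2H_j\big(F(x_j)-F(u)\big)+\tfrac12H_j^2\|g_j\|^2\Big]\\&\qquad\le\mathbb E\Big[\|x_{j-1}-u\|^2+\tfrac14H_{j-1}^2\|g_{j-1}\|^2\Big]+Cv.\end{aligned}\tag{19}$$

We now use the moving comparison point of [19]. Fix $j$ and put $\tau_i=H_i+\dots+H_j$. Let $u_1=w^\star$ and

$$u_i=\frac{\tau_i}{\tau_{i-1}}u_{i-1}+\frac{H_{i-1}}{\tau_{i-1}}x_{i-1},\qquad 2\le i\le j.$$

Apply (19) to block $i$ at $u_i$, divide by $\tau_i$, and sum over $i\le j$. The distance terms telescope, because

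$$\|x_{i-1}-u_i\|^2/\tau_i\le\|x_{i-1}-u_{i-1}\|^2/\tau_{i-1}.$$

The gradient terms telescope because $\tau_{i-1}\le2\tau_i$. By convexity,

$$\frac{\mathbb EF(u_i)-F^\star}{\tau_i}\le\sum_{k<i}\Big(\frac1{\tau_{k+1}}-\frac1{\tau_k}\Big)\Delta_k.$$

Since $\tau_{k+1}(1/\tau_{k+1}-1/\tau_k)=H_k/\tau_k$, all loss terms except $\Delta_j$ cancel. Hence

$$\Delta_j\lesssim\frac1{\tau_1}+v\sum_{i\le j}\frac1{\tau_i}.$$

We have $H_{k+1}/H_k\le1+1/\min\{k,M\}$. So $H_k\ge H_j/3$ whenever $0\le j-k\le\min\{j,M\}/2$, and therefore $\tau_i\ge H_j\min\{j-i+1,M\}/6$. With (18), this gives

$$\Delta_j\lesssim\frac{N^{5\varepsilon}}{\min\{j,M\}\,H_j}.\tag{20}$$

In particular, $\Delta_J\lesssim N^{5\varepsilon}/(Ms)\lesssim N^{15\varepsilon}/(NS^\star)$.

*Radiated energy.* For $2\le j\le M$, smoothness and (20) give

$$\mathbb E\mathcal E_j\le2H_j^2\Delta_{j-1}\lesssim N^{5\varepsilon}s_-/M.$$

The same bound holds for $j=1$, since $\mathbb E\|g_0\|^2\lesssim1$. For $j>M$, take $u=x_{j-1}$ in (12) to get

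$$\tfrac\delta4\,\mathbb E\mathcal E_j\le2H_j\Delta_{j-1}+2v.$$

Thus $\mathbb E\mathcal E_j\lesssim N^{7\varepsilon}s_-/M$ for every block. Also, $\sum\gamma_n^2\le s^2$ within a block. Therefore, for every device and every block,

$$\frac{K^2h_+^2}{N_0}\sum_{n\text{ in the block}}p^{(n)}\,\mathbb E\|g_k^{(n)}\|^2\ \lesssim\ \frac{\mathbb E\mathcal E_j+\sigma^2s^2}{\nu^2}\ \lesssim\ N^{7\varepsilon}\big(s_-s_+^2+N\sigma^2Ss\,s_+^2\big).\tag{21}$$

This bounds the energy in any one round. Multiplying by $J/N\lesssim N^\varepsilon S/s$ bounds the average over all rounds. Apart from a factor $\lesssim N^{8\varepsilon}$, the two bounds are as follows.

| | peak | average |
|---|---|---|
| $S<1$ | $S+N\sigma^2S^2$ | $S+N\sigma^2S^2$ |
| $S\ge1$ | $S^{2d}+N\sigma^2S^{3d+1}$ | $S^{d+1}+N\sigma^2S^{2d+2}$ |

Every power of $S$ in the table is at least the first. By (3) and (4), the peak entries are at most $2(S/S^\star)\bar\Omega$, and the average entries are at most $2(S/S^\star)\tilde\Omega$. Since $S/S^\star=c_2N^{-8\varepsilon}$, both constraints in (2) hold when $c_2$ is small enough. ∎

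**Remark 2.** Suppose the budgets are $p_k^{(n)}\le\bar P$ and $\frac1N\sum_np_k^{(n)}\le\tilde P$, as in [1]. Then Theorems 1 and 2 hold with (3) deleted and with $\sigma$ replaced by $1/(LR)$ in (4). Indeed, in normalized units the second moment in (9) and (21) is replaced by the constant $1/(LR)^2$. The estimates leading to (3) are no longer needed, and the rest of both proofs is unchanged.

## V. Comparison with Benchmark Policies

We compare policies analytically. The constants in Algorithm 1 are large, so these comparisons concern growth rates, and we report no simulations.

**Proposition 1.** *Suppose $\gamma_m\le\kappa\gamma_n$ whenever $m>n$, for some $\kappa\ge1$. Then $\Phi\ge c_3/(\kappa N)$ for an absolute constant $c_3>0$, at every SNR.*

*Proof:* Use Lemma 1 with $\lambda=2$. Take as checkpoints the initial run of steps of size at least $2+2\ell$. Each ratio in (6) is at least $1$. Every remaining step is at most $\kappa(2+2\ell)$. ∎

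Proposition 1 covers uniform power, channel inversion with a constant target, and every nonincreasing power profile common to the devices. It also covers the static-channel staircase of [1]. Whenever $S^\star$ grows polynomially in $N$, Algorithm 1 improves on all of them by a factor of at least $S^\star N^{-o(1)}$.

If $N\sigma^2\tilde\Omega\le1$, conditions (4) and (5) follow from (3). The speed-up is then

$$S^\star=\min\Big\{N^{\theta-1},\ \tilde\Omega,\ \tilde\Omega^{\frac{\theta-1}{2\theta-1}},\ \bar\Omega^{\frac{\theta-1}{2\theta}}\Big\},$$

which is the formula in the abstract. Up to subpolynomial factors, it has the following consequences.

- **Low and high SNR.** Below unit aggregate SNR, learning slows in proportion to $\tilde\Omega$. Above it, power control gives a polynomial acceleration.
- **Number of devices.** Both SNRs grow as $K^2$. The acceleration therefore grows as $K^{0.352}$ when the average budget binds, and as $K^{0.214}$ when the peak budget binds.
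- **Peak power.** When $\tilde\Omega\ge1$ and $N^{\theta-1}$ is not the limiting term, the peak budget costs nothing exactly when $\bar P/\tilde P\ge\tilde\Omega^{0.648}$.
- **The noiseless rate.** The silver rate is reached exactly when $\tilde\Omega\ge N^{2\theta-1}$ and $\bar\Omega\ge N^{2\theta}$.

## VI. Conclusion

We determined, up to a factor $N^{o(1)}$, the smallest worst-case optimality gap that power control can achieve in Air-FEEL with smooth convex losses. Acceleration requires bursts of power. The bursts amplify receiver noise and must then radiate the gradients that this noise creates, which limits the speed-up to an explicit power of the SNR. A rising sequence of nested bursts attains the limit.

The result concerns the update (1), unbiased local gradients, deterministic predetermined policies and worst-case dimension. It does not cover server momentum, heterogeneous losses or powers that adapt to the gradients. Adaptive steps can beat the silver rate without noise [20], and their cost in radiated power remains open.
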